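# LEARNING TO COORDINATE WITHOUT AN ORDER: MINIMAX COVERAGE RATES AT PRESCRIBED SELECTION PROBABILITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rule that selects $k$ of $M$ actions can raise its coverage by keeping overlapping actions apart, even when each action's selection probability $x_i$ is prescribed. Recent work learns such a rule from $n$ independent, complete observations of contributor sets with expected regret $O(M/n)$, assuming that these sets are arcs of one hidden circle. We show that this fast rate needs no geometry. For any fixed $x$ and any contributor distribution, maximizing empirical coverage has expected regret $O(\sqrt{\Delta H/n}+H/n)$. Here $H=\sum_i x_i\log(e/x_i)\le k\log(eM/k)$, and $\Delta$ is the amount by which the best rule falls short of the union bound. For $2\le k\le M/2$, the rate is optimal up to universal constants in the worst case over $x$, for every sample size and every bound on $\Delta$. The main tool is an inequality showing that counts of repeated hits, which can reach $k-1$, obey the same localized complexity bound as binary losses. Structure still matters for computation. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner improves by a constant on the worst-case guarantee of a sampler that uses no data, even when $\Delta=0$.

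## 1 INTRODUCTION

When only a few reasoning attempts can be finished, it matters which ones are finished together. Anonymous (2027) studies this choice through *semantic coverage*, the value of the distinct findings that a batch supplies. The attempts able to supply a given finding form its *contributor set*. If a circular order makes every contributor set consecutive, systematic sampling along that order is optimal at prescribed selection probabilities. Their Theorem 1 learns the order with regret $O(M/n)$, by counting how often an observation can shrink the family of consistent orders.

The circle has two roles in that argument. It guarantees a rule that wastes nothing, and it supplies a small representation to learn. Simple examples admit a waste-free rule but no circle, and a single irregular observation can leave no consistent order. We therefore ask: **is the existence of a good coordination rule already enough to learn one quickly, and how many observations does this take?**

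**Learning without a representation.** Existence is enough. Whenever some rule attains the union bound, every rule that attains it on the sample has expected regret $O(k\log(eM/k)/n)$. Since $k\log(eM/k)\le M$, the order-based rate extends to all such distributions. When the best rule falls short by $\Delta$, we determine how the worst-case rate passes from $1/n$ to $1/\sqrt n$, with no logarithmic gap. This also provides a learning rule when no order is consistent, a case that the source leaves untreated (its App. B.5).

**Controlling repeats.** A batch can repeat one finding $k-1$ times, so the usual fast-rate argument loses a factor of $k$. We remove that factor. Heavy repetition is visible in a small subsample of the batch, and the information needed to locate it telescopes over subsample sizes.

**What structure still provides.** A consistent circular order can be found efficiently. In general, a standard reduction shows that regret bounded below $1/e$ is computationally hard to attain, although regret at most $1/e$ needs no data.

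## 2 COORDINATION AND ITS UNAVOIDABLE WASTE

### 2.1 WHAT A SELECTION RULE CAN ACHIEVE

Arrange nine analyses in a $3\times3$ grid. Each row and each column is the contributor set of one of six equally valuable findings. We finish two analyses and must select each analysis with probability $2/9$. No rule can obtain a finding with probability above $3\cdot 2/9=2/3$. A uniform pair gives $7/12$, while a uniform pair from different rows and different columns gives exactly $2/3$.

No circular order describes this overlap. If the three rows were arcs, three consecutive analyses could meet at most two rows, so no column would be an arc.

In general, let $E=\{1,\dots,M\}$ and fix $x\in[0,1]^M$ with integer sum $k\ge1$. Write $x(B)=\sum_{i\in B}x_i$. Let $\mathcal Q_x$ be the polytope of distributions $Q$ on $k$-subsets $S\subseteq E$ with $\Pr_Q(i\in S)=x_i$. A contributor set $B\subseteq E$ follows an unknown law $P$. Normalizing the total value of the findings to one, coverage is
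$$J(Q)=\Pr_{S\sim Q,\;B\sim P}(S\cap B\ne\varnothing),\qquad \mathrm{OPT}_x=\max_{Q\in\mathcal Q_x}J(Q).$$
A learner sees independent draws $B_1,\dots,B_n$ from $P$ and returns $\widehat Q\in\mathcal Q_x$. Its *regret* is $\mathrm{OPT}_x-J(\widehat Q)$. An *empirical maximizer* maximizes $\sum_j\Pr_Q(S\cap B_j\neq\varnothing)$ over $\mathcal Q_x$, with ties broken arbitrarily.

### 2.2 REPEATS AND MISSES

The chance of hitting $B$ is at most $\min\{1,x(B)\}$. Define the shortfall from this union bound by
$$\ell(Q,B)=\min\{1,x(B)\}-\Pr_Q(S\cap B\ne\varnothing),\qquad L(Q)=\mathbb E_B\,\ell(Q,B).$$
Let $\Delta=\min_{Q\in\mathcal Q_x}L(Q)$, so that regret equals $L(\widehat Q)-\Delta$. We say that coordination is *perfect* when $\Delta=0$.

Perfect coordination does not mean full coverage, as the grid shows. It is possible at every $x$ for circular arcs, by systematic sampling (Madow, 1949), and for unions of two laminar families (Budish et al., 2013). If some order makes $B$ an arc with probability $1-\alpha$, then $\Delta\le\alpha$.

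Because $\mathbb E_Q|S\cap B|=x(B)$, the shortfall is an average of nonnegative *waste*:
$$\ell(Q,B)=\mathbb E_Q\,w(S,B),\qquad w(S,B)=\begin{cases}(|S\cap B|-1)_+,&x(B)\le1,\\ \mathbf 1\{S\cap B=\varnothing\},&x(B)>1.\end{cases}\tag{1}$$
Light sets lose coverage through repeats, and heavy sets lose it through misses.

## 3 WHAT OBSERVATIONS ENABLE

### 3.1 LEARNING WITHOUT AN ORDER

With natural logarithms and zero terms omitted, put
$$H(x)=\sum_i x_i\log(e/x_i),\qquad h=k\log(eM/k).$$
Concavity gives $H(x)\le h\le M$.

**Theorem 1 (minimax rate of coordination).** There are universal constants $c,C>0$ with the following properties.

(a) For every fixed $x$, every law $P$, and every $n\ge1$, any empirical maximizer satisfies
$$\boxed{\;\mathbb E[\mathrm{OPT}_x-J(\widehat Q)]\le C\left(\sqrt{\frac{\Delta H(x)}{n}}+\frac{H(x)}{n}\right).\;}\tag{2}$$

(b) For all integers $2\le k\le M/2$, there is an $x$ with sum $k$ for which the following holds. For every $n\ge1$, every $\delta\in[0,1]$, and every learner, some law with $\Delta\le\delta$ forces expected regret at least
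$$c\min\left\{1,\ \sqrt{\delta h/n}+h/n\right\}.$$
This $x$ is uniform when $M/k$ is a power of two.

The learner needs neither $\Delta$ nor a description of the possible contributor sets. Under perfect coordination, order $h/\xi$ observations are sufficient for small regret $\xi$, and necessary in the worst case. Without that assumption, order $h/\xi^2$ are needed. The fast rate persists until the target regret falls below the unavoidable waste. App. B proves both parts.

**Large pools with simple overlap.** Suppose that any $n$ sets in the support of $P$ induce at most $A$ membership patterns on the actions. Then Eq. (2) also holds with $k\log(eA)$ in place of $H(x)$ (App. B.2). For example, if contributor sets are balls in an unknown $q$-dimensional embedding, this quantity is $O(kq\log(n+1))$ for every pool size.

### 3.2 WHY ARE REPEATS NO HARDER TO LEARN THAN MISSES?

There are at most $e^h$ batches, which suggests two direct arguments. Uniform convergence of hit indicators gives only $\sqrt{h/n}$, because a hit can have constant variance even under perfect coordination. A fast-rate bound for the waste in Eq. (1) gives $kh/n$ when $\Delta=0$, because waste can be as large as $k-1$. The next result removes this dependence on the range.

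**Theorem 2 (complexity of repeats).** Fix any sets $B_1,\dots,B_n\subseteq E$, and let $\varepsilon_1,\dots,\varepsilon_n$ be independent fair signs. Let $S$ be a random $k$-subset with $\Pr(i\in S)=x_i$, depending on the signs in any way. Put $N_j=|S\cap B_j|$ and $\Lambda=\mathbb E\sum_j(N_j-1)_+$. Then
$$\boxed{\;\mathbb E\sum_j\varepsilon_j(N_j-1)_+\le119\sqrt{H(x)\,\Lambda}.\;}\tag{3}$$

The standard bound has $\mathbb E\sum_j(N_j-1)_+^2$ where Eq. (3) has $\Lambda$.

The proof, in App. A, starts from a simple observation. A set hit $N$ times becomes visible when the batch is subsampled at rate about $1/N$. Describing a whole subsample at every dyadic rate would cost an extra factor of $\log k$. We pay only for the information that *two* subsamples share, and these costs telescope. Once a set has been located, its repeat count is linear in the batch up to a binary correction, so it can be handled one action at a time.

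### 3.3 WHAT DOES STRUCTURE STILL BUY?

Empirical maximization is a linear program with $\binom Mk$ variables. In contrast, dependent rounding ignores the data and efficiently samples a rule in $\mathcal Q_x$ with $\Pr(S\cap B=\varnothing)\le\prod_{i\in B}(1-x_i)$ for every $B$ (Srinivasan, 2001). Its regret is at most $\max_{s\ge0}\{\min(1,s)-1+e^{-s}\}=1/e$.

**Proposition 3 (computational barrier).** Fix $\xi>0$. Suppose a learner with sample access to $P$ outputs a batch in time polynomial in $M$, and has expected regret at most $1/e-\xi$ whenever $x$ is uniform and $\Delta=0$. Then $\mathrm{NP}=\mathrm{RP}$.

App. C derives this by adapting known reductions. Thus $O(M/n)$ regret follows from perfect coordination alone, while attaining it efficiently requires a further assumption, such as the circle.

## 4 RELATED WORK

The model, the union-bound benchmark, and the circular guarantee come from Anonymous (2027). That paper proves an $\Omega(\min\{1,M/n\})$ lower bound at $k=2M/5$. We reuse its idea of hiding bits in rare contributor sets, but place about $\log_2(M/k)$ bits in each pair of blocks and add noise.

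Without prescribed probabilities, coverage maximization from sampled sets is well studied (Tang et al., 2014). Kehne (2026) shows that additive error $\xi$ takes $\Theta(k\log M/\xi^2)$ samples when $M=k^{1+\Omega(1)}$. Our fast rate applies even when optimal coverage is far from one. Agrawal et al. (2012) and Matuschke (2023) study correlation at fixed marginals when the objective or the hitting requirements are known.

Our proof uses information bounds on selection bias (Russo & Zou, 2016; Steinke & Zakynthinou, 2020) and offset symmetrization (Liang et al., 2015; Zhivotovskiy & Hanneke, 2016). Subsampling a batch follows Maurey's method (Pisier, 1981), and the telescoping step is related to pinning arguments (Montanari, 2008; Raghavendra & Tan, 2012). Asadi et al. (2018) and Liu (2025) give general multiscale information bounds. Thm. 2 is an explicit estimate for repeat counts in an arbitrary set system.

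## 5 DISCUSSION AND CONCLUSION

The worst-case number of observations needed for coordination is governed by the entropy of the selection probabilities and the waste that no rule can avoid. Our guarantees hold in expectation, for $x$ fixed before sampling, and with complete contributor observations. The constants are large, and in the circular model the source's bound has a much smaller one. Optimality is a worst-case statement over $x$, since some vectors leave no choice to learn. It remains open which other overlap structures allow the rate in Eq. (2) to be attained efficiently.

## APPENDICES

App. A proves Thm. 2, App. B proves Thm. 1, and App. C proves Prop. 3. Throughout, $H=H(x)$ and $I$ denotes mutual information.

## A THE COMPLEXITY OF REPEATS

Discard actions with $x_i=0$. We use two standard facts.

First, the Shannon entropy of $S$ is at most the sum of the binary entropies of the $x_i$. Since $-(1-x_i)\log(1-x_i)\le x_i$, this sum is at most $H$. Hence $I(S;Z)\le H$ for every random variable $Z$.

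Second, any finite-valued random vector $v$ satisfies
$$\mathbb E\langle\varepsilon,v\rangle\le\sqrt{2\,I(\varepsilon;v)\,\mathbb E\|v\|_2^2}.\tag{A1}$$
Indeed, the exponential of $\lambda\langle\varepsilon,v\rangle-\lambda^2\|v\|_2^2/2$ has mean at most one under the product of the two marginal laws. Apply the Donsker–Varadhan inequality and optimize over $\lambda>0$.

### A.1 THE INFORMATION SHARED BY TWO SUBSAMPLES

A *subsample at rate $p$* is a vector whose coordinates, given $S$, are independent Poisson variables with means $p\mathbf 1\{i\in S\}$. Put $R=\lceil\log_2k\rceil$ and $p_r=2^{r-R}$ for $0\le r\le R$. Thus $p_0\le1/k$ and $p_R=1$. For $r<R$, let $Y_r$ and $T_r$ be subsamples at rate $p_r$, all conditionally independent given $S$.

**Lemma A1.** $\sum_{r<R}I(Y_r;T_r)/p_r\le2H$.

*Proof.* Let $\nu_p$ be the product of Poisson laws with means $px_i$. The likelihood ratio of a rate-$p$ subsample with respect to $\nu_p$ is
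$$F(y)=\mathbb E_S\prod_i\big(\mathbf 1\{i\in S\}/x_i\big)^{y_i},\qquad 0^0=1.$$
The exponential factors cancel because $|S|=\sum_ix_i$, so $F$ does not depend on $p$.

Let $\Phi(p)$ be the relative entropy of this subsample with respect to $\nu_p$. Given $S$, the corresponding relative entropy is $p\sum_{i\in S}\log(1/x_i)$. Convexity therefore gives $0\le\Phi(p)\le pH$.

The pair $(Y_r,T_r)$ has likelihood ratio $F(Y_r+T_r)$ with respect to $\nu_{p_r}\otimes\nu_{p_r}$, and $Y_r+T_r$ is a subsample at rate $2p_r=p_{r+1}$. Hence
$$I(Y_r;T_r)=\mathbb E\log\frac{F(Y_r+T_r)}{F(Y_r)F(T_r)}=\Phi(p_{r+1})-2\Phi(p_r).$$
Dividing by $p_r$ and summing yields
$$2\sum_{r<R}\left[\frac{\Phi(p_{r+1})}{p_{r+1}}-\frac{\Phi(p_r)}{p_r}\right]\le2\Phi(1)\le2H.\qquad\square$$

### A.2 LOCATING REPEATED SETS CHEAPLY

We flag sets in stages. Sets with large counts should be flagged early, while early flags should reveal little about $S$.

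**Lemma A2.** From $S$ and independent auxiliary randomness, one can generate disjoint sets $D_0,\dots,D_R\subseteq\{1,\dots,n\}$ whose union $U$ contains every $j$ with $N_j\ge2$, and such that
$$\mathbb E|U|\le2\Lambda,\tag{A2}$$
$$\sum_rp_r^{-1}I(S;D_0,\dots,D_r)\le5H,\tag{A3}$$
$$\mathbb E\sum_rp_r\sum_{j\in D_r}N_j^2\le1300\Lambda.\tag{A4}$$

*Proof.* For $r<R$, draw $\widetilde T_r$ from the conditional law of $T_r$ given $Y_r$, using only $Y_r$ and fresh randomness. Then $(Y_r,\widetilde T_r)$ has the same law as $(Y_r,T_r)$, and $S\to Y_r\to\widetilde T_r$ is a Markov chain.

Let $V_r$ contain the indices $j$ for which $\widetilde T_r$ is positive on at least two distinct actions of $B_j$. Let $V_R=\{j:N_j\ge2\}$. Finally, set $D_r=V_r\setminus\bigcup_{s<r}V_s$.

Fix $j$ and $r<R$, and write $N=N_j$ and $u=1-e^{-p_r}$. Since $p_r\le1/2$, we have $3p_r/4\le u\le p_r$. Let $K,K',\widetilde K$ count the actions of $B_j$ on which $Y_r,T_r,\widetilde T_r$ are positive, respectively. Given $S$, the counts $K$ and $K'$ are independent $\mathrm{Binomial}(N,u)$ variables.

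**Size.** Two successes among $N$ trials require a success among the last $N-1$. Thus
$$\Pr(j\in V_r)=\Pr(K'\ge2)\le p_r\,\mathbb E(N-1)_+.$$
Together with $\sum_{r<R}p_r\le1$ and $\mathbb E|V_R|\le\Lambda$, this proves Eq. (A2).

**Information.** Data processing gives $I(S;V_r)\le I(Y_r;\widetilde T_r)=I(Y_r;T_r)$ for $r<R$, and $I(S;V_R)\le H$. The $V_r$ are conditionally independent given $S$, so
$$I(S;D_0,\dots,D_r)\le\sum_{s\le r}I(S;V_s).$$
Since $\sum_{r\ge s}p_r^{-1}\le2/p_s$ and $p_R=1$, Lemma A1 bounds the sum in Eq. (A3) by $4H+H$.

**Timing.** Let $G$ be the event $K>1+uN/2$. Markov's inequality for $2^{-K}$ gives
$$\Pr(G^c\mid S)\le2^{1+uN/2}(1-u/2)^N\le2e^{-uN(1-\log2)/2}\le2e^{-p_rN/9}.$$
The same bound holds for $\Pr(K'\le1\mid S)$.

On $G$ we have $K\ge2$ and $N^2\le4K^2/u^2\le8K(K-1)/u^2$. This bound involves only $Y_r$, which allows us to replace $\widetilde T_r$ by $T_r$:
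$$\begin{aligned}\mathbb E\big[N^2\mathbf 1_G\mathbf 1\{\widetilde K\le1\}\big]&\le\frac8{u^2}\,\mathbb E\big[K(K-1)\mathbf 1\{K'\le1\}\big]\\&=8\,\mathbb E\big[N(N-1)\Pr(K'\le1\mid S)\big].\end{aligned}$$
Adding the contribution of $G^c$ gives
$$\mathbb E\big[N^2\mathbf 1\{N\ge2,\ j\notin V_r\}\big]\le18\,\mathbb E\big[N^2\mathbf 1\{N\ge2\}e^{-p_rN/9}\big].\tag{A5}$$

Membership in $D_{r+1}$ implies $j\notin V_r$. Moreover, for $N\ge2$, comparison with the integrals over $[p_r/2,p_r]$ gives
$$\sum_{r<R}p_{r+1}e^{-p_rN/9}\le4\int_0^\infty e^{-sN/9}\,ds=36/N.$$
By Eq. (A5), indices with $N_j\ge2$ flagged after stage zero contribute at most
$$648\,\mathbb E\sum_jN_j\mathbf 1\{N_j\ge2\}\le1296\Lambda$$
to Eq. (A4). Those flagged at stage zero contribute at most $2\Lambda$, because $p_0N_j^2\le N_j\le2(N_j-1)$. Indices with $N_j\le1$ contribute at most $\mathbb E|U|\le2\Lambda$. These three bounds prove Eq. (A4). $\square$

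### A.3 REVEALING THE SIGNS IN STAGES

We now prove Thm. 2. Generate the flags with auxiliary randomness independent of $(\varepsilon,S)$, so that $\varepsilon\to S\to(D_0,\dots,D_R)$ is a Markov chain.

Reveal $D_0$, then its signs in increasing index order, then $D_1$, then its signs, and so on. The batch itself is not revealed. For $j\in U$, let $m_j$ be the conditional mean of $\varepsilon_j$ just before that sign is revealed.

Because $U$ contains every index with a repeat,
$$\sum_j\varepsilon_j(N_j-1)_+=\sum_{j\in U}N_j(\varepsilon_j-m_j)+\sum_{j\in U}N_jm_j-\sum_{j\in U}\varepsilon_j\mathbf 1\{N_j\ge1\}.\tag{A6}$$
We bound the three terms in turn.

**The centered term.** For each action $i$, put
$$W_i=\sum_{j\in U:\,i\in B_j}(\varepsilon_j-m_j),\qquad d_i=|\{j\in U:i\in B_j\}|.$$
Whether a sign enters $W_i$ is known before that sign is revealed. Each summand has conditional mean zero and lies in a known interval of length two. Iterating Hoeffding's lemma gives $\mathbb Ee^{Z_i}\le1$ for $Z_i=\lambda W_i-\lambda^2d_i/2$.

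Jensen's inequality, conditional on $i\in S$, then gives
$$\mathbb E[\mathbf 1\{i\in S\}Z_i]\le x_i\log\mathbb E[e^{Z_i}\mid i\in S]\le x_i\log(1/x_i).$$
The first term of Eq. (A6) equals $\sum_{i\in S}W_i$. Also,
$$\mathbb E\sum_{i\in S}d_i=\mathbb E\sum_{j\in U}N_j\le\Lambda+\mathbb E|U|\le3\Lambda.$$
The term therefore has expectation at most $H/\lambda+3\lambda\Lambda/2$. Optimizing over $\lambda>0$ gives $\sqrt{6H\Lambda}$.

**The predictable term.** Condition on $D_0,\dots,D_r$. List the signs in $D_0\cup\dots\cup D_r$ in their order of revelation, followed by all other signs. A sign with mean $m$ has relative entropy at least $m^2/2$ with respect to a fair sign. The chain rule, retaining only the coordinates in $D_r$, gives
$$\tfrac12\,\mathbb E\sum_{j\in D_r}m_j^2\le I(\varepsilon;D_0,\dots,D_r)\le I(S;D_0,\dots,D_r).$$
By Cauchy–Schwarz and Eqs. (A3)–(A4),
$$\mathbb E\sum_{j\in U}N_jm_j\le\Big(\mathbb E\sum_rp_r\sum_{j\in D_r}N_j^2\Big)^{1/2}\Big(\mathbb E\sum_rp_r^{-1}\sum_{j\in D_r}m_j^2\Big)^{1/2}\le\sqrt{13000\,H\Lambda}.$$

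**The binary term.** Let $v_j=-\mathbf 1\{j\in U,\ N_j\ge1\}$. Then $\mathbb E\|v\|_2^2\le2\Lambda$ and $I(\varepsilon;v)\le I(\varepsilon;S)\le H$. Eq. (A1) bounds the expectation of the last term by $2\sqrt{H\Lambda}$.

Since $\sqrt6+\sqrt{13000}+2<119$, Thm. 2 follows. $\square$

## B LEARNING WITHOUT AN ORDER

### B.1 FROM REPEATS TO REGRET

Fix $B_1,\dots,B_n$ and $0<\eta\le1/2$. For each sign vector, choose $Q_\varepsilon\in\mathcal Q_x$ maximizing $\sum_j(\varepsilon_j-\eta)\ell(Q,B_j)$, and draw $S\sim Q_\varepsilon$. This random batch has marginals $x$.

Let $\Lambda_1$ and $\Lambda_2$ be its expected total waste on the light and heavy sets, respectively. Apply Thm. 2 to the light sets and Eq. (A1) to the miss indicators of the heavy sets. This gives
$$\mathbb E\sum_j\varepsilon_jw(S,B_j)\le119\sqrt{H\Lambda_1}+\sqrt{2H\Lambda_2}\le120\sqrt{H(\Lambda_1+\Lambda_2)}.$$
By Eq. (1),
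$$\mathbb E_\varepsilon\max_Q\sum_j(\varepsilon_j-\eta)\ell(Q,B_j)\le\sup_{z\ge0}\{120\sqrt{Hz}-\eta z\}=3600H/\eta.\tag{B1}$$

Now let the sample be random. Write $L_n(Q)=n^{-1}\sum_j\ell(Q,B_j)$, and introduce an independent sample $B'_1,\dots,B'_n$. Abbreviate $\ell_j=\ell(Q,B_j)$ and $\ell'_j=\ell(Q,B'_j)$. Jensen's inequality and independent swaps of $B_j$ with $B'_j$ give
$$\begin{aligned}\mathbb E\max_Q\{(1-\eta)L(Q)-(1+\eta)L_n(Q)\}&\le\frac1n\,\mathbb E\max_Q\sum_j\{\varepsilon_j(\ell'_j-\ell_j)-\eta(\ell'_j+\ell_j)\}\\&\le\frac{7200H}{\eta n}.\end{aligned}$$
The last step splits the maximum and applies Eq. (B1) to each sample.

An empirical maximizer minimizes $L_n$, so $\mathbb EL_n(\widehat Q)\le\Delta$. Rearranging and using $1-\eta\ge1/2$ yields
$$\mathbb EL(\widehat Q)-\Delta\le4\eta\Delta+\frac{14400H}{\eta n}.$$
Take $\eta=\min\{1/2,\,60\sqrt{H/(n\Delta)}\}$, with $\eta=1/2$ when $\Delta=0$. This proves Thm. 1(a). $\square$

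### B.2 POOLS WITH FEW MEMBERSHIP PATTERNS

In the proof of Eq. (B1), group the actions into at most $A$ classes $\tau$ according to their membership in $B_1,\dots,B_n$. Replace $S$ by
$$\{(\tau,a):1\le a\le|S\cap\tau|\},$$
and replace $B_j$ by $\{(\tau,a):\tau\subseteq B_j,\ 1\le a\le k\}$. Keep the original division into light and heavy sets.

Every intersection count is unchanged. The new batch is a random $k$-subset of at most $Ak$ points, so its marginal vector $x'$ has $H(x')\le k\log(eA)$. Eq. (B1), and hence Eq. (2), holds with this value.

For balls in $\mathbb R^q$, the map $z\mapsto(z,\|z\|^2)$ turns membership into halfspace membership in $\mathbb R^{q+1}$. The standard count for $n$ halfspaces gives $A\le(n+1)^{q+1}$.

### B.3 THE MATCHING LOWER CONSTRUCTION

Let $b=\lfloor\log_2(M/k)\rfloor\ge1$. Form $k$ disjoint blocks of actions, each a copy of $\{0,1\}^b$. Give their actions probability $2^{-b}$ and any remaining actions probability zero.

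Arrange the blocks into $\lfloor k/2\rfloor$ pairs $(A_a,A'_a)$, possibly leaving one unpaired. There are $d=b\lfloor k/2\rfloor$ indices $t=(a,s)$ with $1\le s\le b$. Since $\lfloor k/2\rfloor\ge k/3$ and $\log(eM/k)\le(1+2\log2)b$, we have $d\ge h/8$.

For $\beta\in\{0,1\}$, define
$$B_t^\beta=\{y\in A_a:y_s=0\}\cup\{y\in A'_a:y_s\ne\beta\}.$$
These sets and the blocks $A'_a$ are all distinct, and each has $x$-mass one.

**A forced tradeoff.** For $Q\in\mathcal Q_x$, write $f_t=\ell(Q,A'_a)$ and $f_t^\beta=\ell(Q,B_t^\beta)$. On a set of mass one, the shortfall equals both the miss probability and the expected number of repeats.

With probability at least $1/2$, the batch misses $\{y\in A_a:y_s=0\}$. On that event it misses $B_t^0$, misses $B_t^1$, or selects at least two actions from $A'_a$. Therefore
$$f_t+f_t^0+f_t^1\ge1/2.\tag{B2}$$

**The hidden laws.** Fix $0<\rho\le1/2$ and $0<\gamma\le1$. For $\theta\in\{0,1\}^d$, the law $P_\theta$ chooses $t=(a,s)$ uniformly and returns

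- $A'_a$ with probability $1-\rho$;
- $B_t^{\theta_t}$ with probability $\rho(1+\gamma)/2$;
- $B_t^{1-\theta_t}$ with probability $\rho(1-\gamma)/2$.

Eq. (B2) and the inequality $1-\rho-\rho(1-\gamma)/2\ge\rho\gamma$ give
$$L(Q)\ge\frac{\rho(1-\gamma)}4+\frac{\rho\gamma}d\sum_t\big(f_t+f_t^{\theta_t}\big).\tag{B3}$$

An informed rule selects a uniform $y\in A_a$ together with $y\oplus(\theta_{(a,1)},\dots,\theta_{(a,b)})\in A'_a$. It selects a uniform action in any unpaired block. This rule has $f_t=f_t^{\theta_t}=0$ and $f_t^{1-\theta_t}=1/2$. Hence $\Delta=\rho(1-\gamma)/4$, and the last term in Eq. (B3) is a lower bound on regret.

**Indistinguishability.** We apply Assouad's argument (Tsybakov, 2009). If $\theta$ and $\theta'$ differ only at $t$, their laws have Hellinger affinity
$$1-(\rho/d)\big(1-\sqrt{1-\gamma^2}\big)\ge1-\rho\gamma^2/d.$$
When $n\rho\gamma^2\le d/4$, Le Cam's inequality gives
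$$1-\mathrm{TV}(P_\theta^n,P_{\theta'}^n)\ge\tfrac12(1-\rho\gamma^2/d)^{2n}\ge1/4.$$
By Eq. (B2), the output of any learner then satisfies
$$\mathbb E_\theta\big[f_t+f_t^{\theta_t}\big]+\mathbb E_{\theta'}\big[f_t+f_t^{\theta'_t}\big]\ge1/8.$$
Averaging over $\theta$ and $t$, some $\theta$ has expected regret at least $\rho\gamma/16$.

**Choosing the parameters.** First take $\gamma=1$ and $\rho=\min\{1/2,\,d/(4n)\}$. Then $\Delta=0$, and the regret is at least $\min\{1,d/n\}/64$. This suffices when $\delta<d/n$, because then $\sqrt{\delta d/n}\le d/n$.

When $\delta\ge d/n$, take $\rho=\delta/2$ and $\gamma=\sqrt{d/(2n\delta)}$. Then $\Delta\le\delta$, and the regret is at least $\sqrt{\delta d/n}/(32\sqrt2)$. In this case $\sqrt{\delta d/n}\ge d/n$. Since $d\ge h/8$, Thm. 1(b) follows. $\square$

## C THE COMPUTATIONAL BARRIER

We apply the coverage reduction of Feige (1998) to a coloring game whose symmetry supplies uniform selection probabilities. This use of colorings follows Feige et al. (2002) and Khot et al. (2008).

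**The game.** Given a graph, draw a uniform $r$-tuple $g$ of edges. Choose a random endpoint of each edge to form a tuple $v$. One prover answers $g$ with a proper 3-coloring $\sigma$ of each edge separately, so there are $6^r$ possible answers. The other answers $v$ with an element of $\{1,2,3\}^r$. They win if the second answer equals the restriction $\sigma|_v$.

It is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves a fixed positive fraction of edges monochromatic (Petrank, 1994). By parallel repetition (Raz, 1998), for each $\nu>0$ there is a constant $r$ for which the game has value at most $\nu$ in the second case.

**The instance.** Actions are pairs $(g,\sigma)$, each with probability $6^{-r}$. Thus $k$ is the number of tuples $g$. Fix a constant $t\ge2$.

To sample $B$, draw $v$, then draw $g_1,\dots,g_t$ independently conditional on $v$. Also draw a uniform map $f:\{1,2,3\}^r\to\{1,\dots,t\}$. Set
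$$B=\{(g_a,\sigma):1\le a\le t,\ f(\sigma|_v)=a\}.$$
The $t$ parts of this set are disjoint, so $x(B)=\sum_a|f^{-1}(a)|/3^r=1$.

**Colorable graphs.** Take a proper coloring, and permute its colors uniformly and independently in each of the $r$ coordinates. For every $g$, select the induced answer. This rule has marginals $x$. All selected answers to $g_1,\dots,g_t$ have the same restriction to $v$, so the batch always hits $B$. Thus $\mathrm{OPT}_x=1$ and $\Delta=0$.

**Graphs far from colorable.** Any batch of size $k$ assigns each $g$ a list of answers, with mean length one. Let $Z$ be the total length of the lists of $g_1,\dots,g_t$. Then $\mathbb EZ=t$, and one of these lists is longer than $\kappa$ with probability at most $t/\kappa$.

For $a\ne a'$, let $\pi$ be the probability that both corresponding lists have length at most $\kappa$ and share a restriction to $v$. Then $\pi\le\kappa^2\nu$. To see this, let the first prover answer uniformly from its list. Let the second prover sample a fresh $g$ given $v$ and restrict a uniform member of that list. This strategy wins with probability at least $\pi/\kappa^2$.

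When the restricted lists are pairwise disjoint, the batch misses $B$ with probability at least $(1-1/t)^Z$ over $f$. By Jensen's inequality, its overall miss probability is at least
$$(1-1/t)^t-t/\kappa-t^2\kappa^2\nu.$$
Choose $t$, then $\kappa$, then $\nu$, so that this is at least $1/e-\xi/2$.

**Conclusion.** The instance has polynomial size, $B$ can be sampled efficiently, and the coverage of a given batch can be computed in polynomial time. On a colorable graph, the assumed learner has expected coverage at least $1-1/e+\xi$. It therefore returns a batch with coverage above $1-1/e+\xi/2$ with probability at least $\xi/2$. In the other case no such batch exists. Repeating the learner and checking its output gives a one-sided randomized algorithm for an NP-hard problem, which proves Prop. 3. $\square$
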